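# Exact Entrywise Asymptotics for the First Eigenvector of Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $v$ be the first eigenvector of a graph from $\mathbf G_{n,p}$, let $d=np$, and let $D_x$ be the degree of the vertex $x$. For all $2\le d\le n-\log n$ we show that, with probability $1-o(1)$,

$$\|\sqrt n\,v-\mathbf 1\|_\infty=(1+o(1))\begin{cases}\max_x\, d\,|D_x-d|/\Gamma_x&\text{if every }\Gamma_x>0,\\ \sqrt{n/2}&\text{otherwise,}\end{cases}$$

where $\Gamma_x$ is $d^2+d+2-D_x$ minus an explicit correction. Mitra bounded the left side for $d\ge\log^6n$, and later entrywise approximations reach $d$ of order $\log n$. Our formula holds below the connectivity threshold and through the localization transition, with no window excluded. It implies that the largest entry of $v$ is either $1/\sqrt2+o(1)$ or at most $(\log n)^{7/4}/\sqrt n$. The exponent $7/4$ is optimal.

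## 1 Introduction

The first eigenvector $v$ of a sufficiently dense random graph is close to a constant vector in Euclidean norm. This says little about individual entries, which are what spectral rankings and rounding algorithms use. Mitra [14] proved that if $d=np\ge\log^6n$, then with probability $1-o(1)$

$$\|\sqrt n\,v-\mathbf 1\|_\infty\le C\,\frac{\log n}{\log d}\sqrt{\frac{\log n}{d}}.\tag{1}$$

In this paper we find the asymptotic value of the left side at essentially every density.

Further bounds for at least polylogarithmic $d$ were given by Erdős, Knowles, Yau and Yin [5] and by Lugosi, Mendelson and Zhivotovskiy [12]. Abbe, Fan, Wang and Zhong [1] used a leave-one-out argument to approximate eigenvectors entrywise by linear functions of the matrix; see also Lei [11]. Here this approximates $\sqrt n\,v(x)$ by the normalized degree, and removes the factor $\log n/\log d$ from (1), down to $d$ of order $\log n$. The delocalization theorems of [2, 6, 7] also concern at least logarithmic degrees, and give upper bounds only.

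For sparser graphs, Krivelevich and Sudakov [9] showed that the first eigenvalue is $(1+o(1))\max(d,\sqrt D)$, where $D$ is the maximum degree. The two terms meet at

$$d_*=\sqrt{2\log n/\log\log n}.$$

For $d\le(1-\varepsilon)d_*$ the vector $v$ is localized, by work of Alt, Ducatez and Knowles [3] and of Hiesmayr and McKenzie [8]. The paper [3] is the closest to ours. It describes the crossing of the *eigenvalues* at $d_*$ precisely. It also remarks, omitting the details, that the eigenvector of the eigenvalue near $d$ is close to constant in Euclidean norm. For a single planted vertex of large degree, Martin, Zhang and Newman [13] predicted non-rigorously that localization sets in at degree $d(d+1)$.

Our contribution concerns the range from the transition up to $d=o(\log n)$. There we know of no earlier result giving even the order of $\|\sqrt n\,v-\mathbf 1\|_\infty$. For $d$ of order $d_*$ the linear approximation is false, since the entry at a vertex of large degree is amplified by a factor $d^2/\Gamma_x$. This factor has a pole at degree $d^2+d+2+o(1)$. We follow the entries up to the pole and show that $v$ localizes as soon as the pole is crossed.

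The proof has two main steps. We first run the leave-one-out argument of [1] in an exponential Orlicz norm instead of the maximum norm, which removes the need for logarithmic degrees. At the transition we apply this to the graph with its largest degrees deleted, and then reattach the deleted vertices at random.

Section 2 gives the notation and the results, and Section 3 the proofs. Section 4 shows that the exponent $7/4$ and the threshold $d^2+d+2$ cannot be improved.

## 2 Notation and Result

Let $G\in\mathbf G_{n,p}$ have vertex set $V=[n]$ and adjacency matrix $A$. We use the usual model without loops; loops, which [14] allows, are discussed at the end of Section 3.2. Let $\lambda$ be the largest eigenvalue of $A$ and $v$ a corresponding nonnegative unit eigenvector. Put

$$d=np,\qquad L=\log n,\qquad \ell=\log\log n,\qquad d_*=\sqrt{2L/\ell}.$$

A vertex $x$ has neighborhood $N(x)$ and degree $D_x$, and $D=\max_xD_x$. The indicator vectors of $\{x\}$, $N(x)$ and a set $S$ are $e_x$, $a_x$ and $\mathbf 1_S$. Let $W=A-p\mathbf 1\mathbf 1^T$, and let $A_S,W_S$ be the principal submatrices indexed by $S$. Vectors on a subset of $V$ are extended by zero. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $c,C$ are positive constants, and "whp" means with probability $1-o(1)$.

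Define

$$\xi_x=\frac1{d^2}\sum_{y\in N(x)}(D_y-1-d),\qquad \Gamma_x=d^2+d+2-D_x-\xi_x,\qquad \Gamma=\min_x\Gamma_x.$$

**Theorem 1.** *Let $2\le d\le n-\log n$. The following hold whp.*

*(a) If $\Gamma>0$, then, with $M=\max_x d\,|D_x-d|/\Gamma_x$,*

$$\max_{x\in V}\left|\sqrt n\,v(x)-1-\frac{d(D_x-d)}{\Gamma_x}\right|=o(M).$$

*In particular $\|\sqrt n\,v-\mathbf 1\|_\infty=(1+o(1))M$.*

*(b) If $\Gamma\le0$, then $\|v\|_\infty=1/\sqrt2+o(1)$.*

For $d\le(1-\varepsilon)d_*$ only case (b) occurs, and we take it from [3, 8]. The rest is proved here.

For $b>0$ let $\alpha_b>1$ solve $b(\alpha\log\alpha-\alpha+1)=1$.

**Corollary 2.** *Whp $\|\sqrt n\,v-\mathbf 1\|_\infty$ equals $1+o(1)$ times*

$$\begin{cases}
\sqrt{2(1-p)L/d}&\text{if }d(1-p)\gg L,\\
\alpha_b-1&\text{if }d/L\to b\in(0,\infty),\\
L/(d\log(L/d))&\text{if }d_*\ll d\ll L,\\
d/(\kappa^2-1)&\text{if }d/d_*\to\kappa\in(1,\infty),\\
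d^3/(d^2+d+2-D)&\text{if }d\sim d_*\text{ and }D\le d^2+d+2-d^{-1/3},\\
\sqrt{n/2}&\text{if }d\sim d_*\text{ and }D\ge d^2+d+2+d^{-1/3}.
\end{cases}$$

**Corollary 3.** *Let $2\le d\le n-\log n$. Whp either $\|v\|_\infty\le(\log n)^{7/4}/\sqrt n$ or $\|v\|_\infty=1/\sqrt2+o(1)$.*

## 3 Proofs

Passing to subsequences, we assume that $d/d_*\to\kappa\in[0,\infty]$. Constants may depend on $\kappa$, and all error terms are uniform over the vertices.

### 3.1 Preliminaries

We use the standard asymptotics of extreme degrees (see [4, Chapter 3]). Whp $D\le C(d+L)$, and

$$\max_x|D_x-d|\sim D-d\sim\begin{cases}L/\log(L/d)&2\le d\ll L,\\(\alpha_b-1)d&d\sim bL,\\ \sqrt{2(1-p)dL}&d(1-p)\gg L.\end{cases}\tag{2}$$

By complementation, $\max_x|D_x-d|\asymp L$ if $n-d\asymp L$. We also need the following result.

**Theorem 4** (Le, Levina and Vershynin [10, Theorem 2.1]). *Whp the following holds. Delete all edges meeting an arbitrary set of at most $10n/d$ vertices. If the resulting graph has adjacency matrix $A_0$ and maximum degree $d'$, then $\|A_0-\mathbb EA\|\le C(\sqrt d+\sqrt{d'})$.*

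The next lemma uses a star decomposition in the manner of [9].

**Lemma 5.** *Let $\kappa\ge1$. Whp $D=(\kappa^{-2}+o(1))d^2$, and:*

1. *$\Gamma_x=d^2-D_x+o(d^2)$ for all $x$;*
2. *$\|W_S\|\le\max_{x\in S}\sqrt{D_x}+o(d)$ for all nonempty $S\subseteq V$;*
3. *if $\kappa<\infty$, then $\|Aa_x-D_xe_x\|=o(d^2)$ for all $x$.*

*Proof.* The estimate for $D$ follows from the degree bounds above. If $\kappa=\infty$, then $D=o(d^2)$ gives part 1, and Theorem 4 with nothing deleted gives part 2.

Let $\kappa<\infty$, so that $L\asymp d^2\log d$. Put $U=\{x:D_x\ge d^{3/2}\}$ and $K=\lceil d^{2/3}\rceil$. By first moments, whp $|U|\le n/d$ and no two vertices have three common neighbors.

Suppose some vertex has $K$ members of $U$ within distance 2. Then $G$ contains a tree on at most $2K+1$ vertices, $K$ of which together send at least $Kd^{3/2}/2$ edges out of its vertex set. The expected number of such configurations is at most

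$$n(CKd)^{3K}\,\mathbb P\big(\mathrm{Bin}(Kn,p)\ge Kd^{3/2}/2\big)\le n(CKd)^{3K}e^{-Kd^{3/2}/2}=o(1).$$

So whp there is no such vertex, and $\sum_{y\in N(x)}D_y\le D(d^{3/2}+K)=o(d^4)$. This gives part 1. The entries of $Aa_x-D_xe_x$ count common neighbors, so they lie in $\{0,1,2\}$ and sum to at most $\sum_{y\in N(x)}D_y$. This gives part 3.

Deleting the edges that meet $U$ leaves a matrix within $O(d^{3/4})$ of $p\mathbf 1\mathbf 1^T$, by Theorem 4. Consider the deleted edges with an endpoint outside $U$ that has exactly one neighbor in $U$. They form disjoint stars centered in $U$, whose restriction to $S$ has norm at most $\max_{x\in S}\sqrt{D_x}$. The other deleted edges form a graph of maximum degree at most $3K=o(d)$. This gives part 2. □

If $\kappa=1$, put $T=\lceil0.9d^2\rceil$ and call the members of $H=\{x:D_x\ge T\}$ *hubs*. If $\kappa>1$, put $H=\emptyset$. Let $G'$ be the graph induced on $V'=V\setminus H$, with adjacency matrix $A'$ and degrees $D'_x$. For a hub $x$, put $j_x=D-D_x+1$.

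**Lemma 6.** *Let $\kappa=1$. Whp:*

1. *at most $n^{0.11}$ vertices have degree at least $T-1$;*
2. *any two hubs are at distance at least 3;*
3. *for every integer $j\ge1$, at most $d^{3j}$ hubs have $j_x\le j$.*

*Proof.* Put $\mu_k=n\,\mathbb P(D_1\ge k)$. For $d^2/2\le k\le2d^2$, Stirling's formula and the ratio of consecutive binomial probabilities give

$$\mu_k=n^{1-k/d_*^2+o(1)},\qquad cd\le\mu_k/\mu_{k+1}\le Cd.\tag{3}$$

Part 1 follows by Markov's inequality. The expected number of pairs violating part 2 is at most $(p+np^2)\mu_{T-2}^2=n^{-0.8+o(1)}$.

Conditioning on one edge gives $\mathbb P(D_1\ge k,D_2\ge k)\le n^{-2}(\mu_k^2+p\mu_{k-1}^2)$. The first and second moment methods therefore give

$$\frac{\mu_k}{1+\mu_k}-o(1)\le\mathbb P(D\ge k)\le\mu_k.\tag{4}$$

Let $k_0$ be the largest $k$ with $\mu_k\ge d^{-1/2}$. By (3) and (4), whp $D\ge k_0-1$. A hub with $j_x\le j$ then has degree at least $\max(T,k_0-j)$, and the expected number of such vertices is at most $(Cd)^{j+1}$. Since $\sum_{j\ge1}(Cd)^{j+1}d^{-3j}=o(1)$, part 3 follows. □

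We will work in the Orlicz norm

$$\|a\|_\psi=\inf\Big\{s>0:\ \sum_{y\in V}\big(e^{|a(y)|/s}-1\big)\le n\Big\},$$

which is monotone in the absolute values of the entries.

**Lemma 7.** *For large $n$ and $d\ge1$:*

1. *$\|a\|_\infty\le2L\|a\|_\psi$ and $\|a\|_\psi\le2\|a\|/L$;*
2. *if $\sum_ye^{|a(y)|/s}\le nL$, then $\|a\|_\psi\le2\ell s$;*
3. *if $\|a\|_\psi\le1$ and $Z=\sum_y(\eta_y-p)a(y)$, with $\eta_y$ independent Bernoulli$(p)$ variables, then $\mathbb Ee^{|Z|/\sqrt d}\le2e$ and $\mathbb P(|Z|>5(\sqrt{dL}+L))\le n^{-3}$.*

*Proof.* The first inequality follows from the definition. If $\|a\|=1$, expanding the exponential gives

$$\sum_y(e^{L|a(y)|/2}-1)\le L\sqrt n/2+e^{L/2}\le n,$$

which proves the second. Part 2 is Jensen's inequality, since $L^{1/(2\ell)}<2$. For $|\theta|\le1$,

$$\log\mathbb Ee^{\theta Z}\le p\sum_y\big(e^{\theta a(y)}-1-\theta a(y)\big)\le p\theta^2\sum_y\big(e^{|a(y)|}-1\big)\le d\theta^2.$$

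Taking $|\theta|=d^{-1/2}$ and $|\theta|=\min(1,\sqrt{L/d})$ gives part 3. □

The two factors of $L$ in part 1 will cancel. This is what lets the leave-one-out argument close when $d\ll L$.

### 3.2 The Graph Without Hubs

Let $\nu$ be the largest eigenvalue of $A'$, with nonnegative unit eigenvector $\phi$, and put $u=\sqrt n\,\phi-\mathbf 1_{V'}$.

**Proposition 8.** *Let $\kappa\ge1$. Whp $\nu=d+O(\ell)$, $\|u\|_\psi\le C\ell/\sqrt d$, and for all $x\in V'$*

$$u(x)=(1+o(1))\frac{d(D_x-d)}{\Gamma_x}+O\Big(\frac{\ell(\sqrt{dL}+L)}{d^{3/2}}\Big).\tag{5}$$

*Proof.* For $S\subseteq V$ let $\nu_S,\phi_S$ be the largest eigenvalue of $A_S$ and a nonnegative unit eigenvector, chosen by a fixed rule. Put $u_S=\sqrt n\,\phi_S-\mathbf 1_S$.

*Step 1: Euclidean estimates.* Let $S$ be $V'$ or $V'\setminus\{x\}$. By Lemma 5, $\|W_S\|\le(1-c)d$, and $\Gamma_y\asymp d^2$ for $y\in V'$.

By Chebyshev's inequality, whp $\sum_y(D_y-d)^2\le Cnd$ and $|\sum_y(D_y-d)|\le n\ell$. By Lemma 6, $(W_S\mathbf 1_S)(y)=D_y-d+O(1)$ for $y\in S$. Hence

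$$\|W_S\mathbf 1_S\|^2\le Cnd,\qquad|\mathbf 1_S^TW_S\mathbf 1_S|\le Cn\ell.$$

The Rayleigh quotient of $\mathbf 1_S$ gives $\nu_S\ge d-O(\ell)$. By interlacing, all other eigenvalues of $A_S$ have absolute value at most $\|W_S\|$. The eigenvalue equation shows that $\phi_S$ is proportional to $\mathbf 1_S+(\nu_S-W_S)^{-1}W_S\mathbf 1_S$, and that

$$\nu_S=p\sum_{k\ge0}\nu_S^{-k}\,\mathbf 1_S^TW_S^k\mathbf 1_S.\tag{6}$$

The terms with $k\ge2$ total $O(p\|W_S\mathbf 1_S\|^2/d^2)=O(1)$. Since $n-|S|=O(n/d)$, we obtain

$$\nu_S=d+O(\ell),\qquad\|u_S\|\le C\sqrt{n/d},\qquad p\,\mathbf 1_S^Tu_S=O(1).\tag{7}$$

The last estimate uses $n=|S|+2\cdot\mathbf 1_S^Tu_S+\|u_S\|^2$.

*Step 2: leaving out a vertex.* Fix $x\in V'$, let $S=V'\setminus\{x\}$, and let $a$ be the restriction of $a_x$ to $S$. Let $R$ be the inverse of $\nu-A_S$ on $\phi_S^\perp$, with $R\phi_S=0$. Then $\|R\|\le C/d$. The equation $A'\phi=\nu\phi$ gives

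$$\phi|_S=\alpha\phi_S+\phi(x)Ra,\qquad(\nu-q)(1+u(x))=\alpha(D'_x+a^Tu_S),\tag{8}$$

where $q=a^TRa=O(D_x/d)$ and, by (7), $\alpha=\phi^T\phi_S=1-O(1/d)$.

We claim that $q=D_x/d+o(d)$. This is immediate if $\kappa=\infty$. Otherwise use

$$\nu Ra=a-(a^T\phi_S)\phi_S+RA_Sa.\tag{9}$$

Here $a^T\phi_S=O(\sqrt d)$ by (7), and $\|A_Sa\|=o(d^2)$ by Lemma 5(3). So $\|Ra-a/\nu\|=o(1)$, which proves the claim. It follows that $\nu-q=(1+o(1))\Gamma_x/d\asymp d$.

Define

$$Z(x)=\sum_{y\in S}(A_{xy}-p)\,u_S(y)/\|u_S\|_\psi,\tag{10}$$

with $0/0=0$, and put $Z=0$ on $H$. Subtract $\nu-q$ from the second equation in (8). Using (7) and $D_x/d\le1+|D_x-d|/d$, we get

$$u(x)=(1+o(1))\frac{d(D_x-d)}{\Gamma_x}+O\Big(\frac{\ell+\|u_S\|_\psi|Z(x)|}{d}\Big).\tag{11}$$

The first equation in (8) reads $\alpha u_S=u|_S+(1-\alpha)\mathbf 1_S-(1+u(x))Ra$. By Lemma 7(1), the last term has $\psi$-norm at most $(1+2L\|u\|_\psi)\cdot2\|Ra\|/L$. Also $\|Ra\|\le C\sqrt D/d\le C\min(1,L/\sqrt d)$. Therefore

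$$\|u_S\|_\psi\le C\big(\|u\|_\psi+d^{-1/2}\big).\tag{12}$$

*Step 3: independence.* We show that whp

$$\|Z\|_\psi\le2\ell\sqrt d,\qquad\|Z\|_\infty\le5(\sqrt{dL}+L).\tag{13}$$

If $\kappa>1$, then $u_S$ is a function of $G-x$, so Lemma 7(3) applies conditionally on $G-x$. Markov's inequality and Lemma 7(2) give the first bound, and a union bound gives the second.

If $\kappa=1$, let $S_x$ be the set of vertices of $G-x$ whose degree in $G-x$ is less than $T$. Define $Z_{x,0}$ and $Z_{x,w}$ by (10) with $S=S_x$ and $S=S_x\setminus\{w\}$, respectively. Lemma 7(3) applies to each of them conditionally on $G-x$, and $Z_{x,w}$ is independent of $A_{xw}$.

By Lemma 6(2), a vertex $x\in V'$ is adjacent to at most one hub. So $Z(x)$ equals $Z_{x,0}$, or $Z_{x,w}$ for some $w\in N(x)$. Thus whp, for all $x$,

$$e^{|Z(x)|/\sqrt d}\le e^{|Z_{x,0}|/\sqrt d}+\sum_{w\ne x}A_{xw}e^{|Z_{x,w}|/\sqrt d}.$$

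The right side has mean at most $2e(1+d)=o(L)$. Now (13) follows as before, with the union bound taken over pairs $x,w$.

*Step 4: closing the estimate.* Lemma 7 applied to a constant vector shows in the same way that whp $\|(D_x-d)_x\|_\psi\le C\ell\sqrt d$. Taking $\psi$-norms in (11) and using (12) and (13) gives

$$\|u\|_\psi\le\frac{C\ell}{\sqrt d}\,(1+\|u\|_\psi).$$

Since $\ell=o(\sqrt d)$, we get $\|u\|_\psi\le C\ell/\sqrt d$. Substituting into (11)–(13) proves (5). □

**Proof of Theorem 1 for $\kappa>1$.** Here $v=\phi$ and every $\Gamma_x\asymp d^2$, so $M\asymp\max_x|D_x-d|/d$. If $d\le L$, then $M\ge cL/(\ell d)$ by (2), and the last term of (5) is $O(M\ell^2/\sqrt d)$. If $L\le d\le n-L$, then $M\ge c\sqrt{(1-p)L/d}$, and that term is $O(M\ell/\sqrt{d(1-p)})$. Both are $o(M)$. □

This case also covers the model with independent loops used in [14]. Loops add a diagonal matrix of norm at most 1 and replace $\nu-q$ by $\nu-A_{xx}-q$ in (8). Both changes are absorbed by the error terms.

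### 3.3 Below the Transition

**Theorem 9** ([3, Theorem 1.7 and Remark 1.4], [8, Theorem 1.4]). *Let $d\ge2$ and $\kappa<1$. Whp there is a vertex $x$ such that $v$ has norm $o(1)$ outside $\{x\}\cup N(x)$.*

Here [8] covers $d\le L^{1/40}$ and [3] covers the larger values. The result of [3] excludes one eigenvalue, equal to $(1+o(1))d$. This is not $\lambda$, because $\lambda\ge\sqrt D\ge(1+c)d$.

**Lemma 10.** *Let $2\le d\le L$. Whp, if $v$ has norm $o(1)$ outside some set $\{x\}\cup N(x)$, then $\|v\|_\infty=1/\sqrt2+o(1)$.*

*Proof.* The edges at a vertex $y$ contribute exactly $2\lambda v(y)^2$ to $v^TAv=\lambda$, so $v(y)^2\le1/2$. Whp no neighborhood spans two edges. The edges not at $x$ then contribute $O(1)+o(\lambda)=o(\lambda)$, so $v(x)^2=1/2-o(1)$. □

**Proof of Theorem 1 for $\kappa<1$.** Since $\xi_x\ge-D_x/d$, we have $\Gamma\le d^2+d+2-(1-1/d)D$. This is negative whp by (2). Apply Theorem 9 and Lemma 10. □

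### 3.4 At the Transition

From now on $\kappa=1$. Thus $D\sim d^2$, $L\asymp d^2\ell$ and, by Lemma 5, $\|W_{V'}\|\le0.95d$. We first locate $\nu$. The analogous eigenvalue of $G$ is located in [3]; we need the statement for $G'$.

**Lemma 11.** *Whp $\nu=d+1+1/d+O(d^{-2})$.*

*Proof.* For $k\le6$, expand $m_k=n^{-1}\mathbf 1^T(A-\mathbb EA)^k\mathbf 1$ as a sum over walks. A walk with $r$ distinct edges contributes to the mean only if it uses each at least twice, and it then has expected weight $p^r(1+O(p))$. It visits at most $r+1$ vertices, with equality only for trees. Up to $n^{-1+o(1)}$, the means of $m_0,\dots,m_6$ are therefore

$$1,\quad0,\quad d,\quad d,\quad2d^2+d,\quad O(d^2),\quad O(d^3).$$

The same count for pairs of walks sharing an edge gives $\operatorname{Var}m_k\le n^{-1+o(1)}$.

The matrices $A-\mathbb EA$ and $W_{V'}$ (padded with zeros) have absolute row sums $O(d^2)$. The entries of their difference have total absolute value at most $n^{0.11+o(1)}$. Hence whp

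$$n^{-1}\mathbf 1_{V'}^TW_{V'}^k\mathbf 1_{V'}=\mathbb Em_k+O(n^{-1/3})\qquad(k\le6).$$

For $k\ge6$ use $|\mathbf 1_{V'}^TW_{V'}^k\mathbf 1_{V'}|\le(0.95d)^{k-6}\,\mathbf 1_{V'}^TW_{V'}^6\mathbf 1_{V'}$. Then (6) becomes

$$\nu=d+\frac{d^2}{\nu^2}+\frac{d^2}{\nu^3}+\frac{2d^3}{\nu^4}+O(d^{-2}).$$

Successive substitution gives $\nu=d+O(1)$, then $\nu=d+1+O(1/d)$, and then the claim. □

For $y\in V'$, let $X_y$ be the largest degree in $G'$ of a vertex within distance 3 of $y$ in $G'$. Put $Y_y=X_y$ if $X_y>10d$, and $Y_y=0$ otherwise.

**Lemma 12.** *Whp $G'$ is such that, for a uniformly random $y\in V'$:*

1. *the law of $D'_y$ is within $n^{-1/3}$ of Poisson$(d)$ in total variation;*
2. *the ball of radius 3 about $y$ is a tree with probability at least $1-n^{-1/2}$;*
3. *$\mathbb E_y\,e^{Y_y}\le1+e^{-d}$.*

*Proof.* By the Efron–Stein inequality, the number of vertices of $G$ of a given degree has variance $O(nd)$. Summing over degrees up to $L$, the empirical degree law of $G$ is whp within $n^{-1/2+o(1)}$ of Poisson$(d)$. Deleting $H$ affects at most $n^{0.12}$ vertices. This gives part 1.

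Part 2 holds because whp $G$ has $n^{o(1)}$ cycles of length at most 7, and $D=O(d^2)$. For part 3,

$$\sum_y(e^{Y_y}-1)\le CD^3\sum_we^{D_w}1_{\{D_w>10d\}}.$$

Each term of the last sum has mean at most $e^{-10d}\,\mathbb Ee^{2D_w}\le e^{-3d}$. Apply Markov's inequality. □

Let $P=I-\phi\phi^T$ on $\mathbb R^{V'}$. For $z\ge\nu$ and $x\in H$ define

$$R(z)=\sum_{k\ge0}z^{-k-1}P(A')^k,\qquad F_x(z)=z-\sum_{y\in N(x)}R(z)_{yy},\qquad g(z)=1+\frac d{z^2}+\frac{2d^2}{z^4}.$$

Thus $R(z)$ inverts $z-A'$ on $\phi^\perp$. Since $\|P(A')^k\|\le(0.95d)^k$, we have $\|R(z)\|\le C/d$. Since $R'(z)=-R(z)^2$, we have $1\le F_x'(z)\le C$. Put $N(H)=\bigcup_{x\in H}N(x)$ and

$$\gamma=d^{-1/2}\ell^{-3/2}.$$

**Lemma 13.** *Whp the following hold for all $x\in H$ and $z\ge\nu$.*

1. *$\sqrt n\,a_x^T\phi=(1+o(1))D_x$.*
2. *For $y\in V'$, $\sum_{w\in N(H)}|R(z)_{yw}|\le C/d$. If $y\in N(H)$, the terms with $w\ne y$ total at most $n^{-1/200}$.*
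3. *$|\xi_x|\le C\sqrt{j_x\ell/d}$.*
4. *$zF_x(z)=z^2-g(z)D_x-d^2\xi_x/z^2+O(j_x\ell/d)$.*
5. *$|\Gamma|\ge\gamma$, and $\Gamma=\Gamma_{x_*}$ for a vertex $x_*$ of degree $D$. Every other vertex $x$ of degree $D$ has $\xi_x\le\xi_{x_*}-\gamma$.*

*Proof.* Condition on $H$, on $G'$, on the degrees of the hubs, and on the event in Lemma 6(2). We may assume these data have the properties already established. All graphs compatible with the conditioning have the same number of edges. So the sets $N(x)$, $x\in H$, are uniformly random disjoint subsets, of the prescribed sizes, of $\{y\in V':D'_y\le T-2\}$.

Let $m=\sum_{x\in H}D_x\le n^{0.12}$. With probability $1-o(1)$, $m$ independent uniform samples from $V'$ are distinct and lie in that set. We may therefore treat the neighbors of the hubs as independent uniform samples from $V'$. By Lemma 6(3), a failure probability $O(e^{-4j_x\ell})=O(d^{-4j_x})$ for the hub $x$ sums to $o(1)$ over $H$.

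*Part 1.* We have $\mathbb E_y\exp(|u(y)|/\|u\|_\psi)\le3$. So, except with probability $1/n$,

$$\sum_{y\in N(x)}|u(y)|\le(2D+L)\|u\|_\psi=O(\ell^2d^{3/2})=o(D_x).$$

*Part 2.* For all $z\ge\nu$ we have $|R(z)_{yw}|\le r_{yw}:=\sum_k\nu^{-k-1}|(P(A')^k)_{yw}|$. Each row of $(r_{yw})$ has Euclidean norm at most $C/d$, so at most $n^{1/4}$ of its entries exceed $n^{-1/8}$. The probability that two samples land on such entries of a given row is $O(m^2n^{-3/2})=o(1/n)$.

Thus whp every row has at most one such sample, which contributes at most $C/d$. The other samples contribute at most $mn^{-1/8}\le n^{-1/200}$. Proposition 8 and Lemma 7(1) give $\phi(y)^2\le L^2/n$, so $r_{yy}\ge1/(2\nu)$. Hence for $y\in N(H)$ the exceptional sample is $y$ itself.

*Part 3.* For $y\in N(x)$ we have $D'_y=D_y-1$, so

$$\Sigma_x:=\sum_{y\in N(x)}D'_y=dD_x+d^2\xi_x.$$

By Lemma 12(1), with total error $mn^{-1/3}=o(1)$, the $\Sigma_x$ can be coupled with independent Poisson variables of means $dD_x\asymp d^3$. Since $j_x\ell\le d^3$, Bernstein's inequality gives part 3.

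*Part 4.* By Lemma 12(2), whp the ball of radius 3 about every sample $y$ is a tree. The entries $((A')^k)_{yy}$ for $k=0,\dots,5$ are then $1,0,D'_y,0,t_y,0$, where

$$t_y=(D'_y)^2+\sum_{w\in N(y)\cap V'}(D'_w-1).$$

Also $((A')^6)_{yy}\le5X_y^3\le C(d^3+d^4Y_y)$. Inserting $P$ changes these seven numbers by $O(n^{-1/2})$.

For $|s|\le0.95d$ we have $(1-s/z)^{-1}=\sum_{k\le5}(s/z)^k+O(s^6/d^6)$. Let $\tilde t_y=t_y1_{\{Y_y=0\}}$, so that $0\le\tilde t_y\le200d^2$ and $0\le t_y-\tilde t_y\le Cd^2Y_y$. The spectral theorem now gives, uniformly in $z\ge\nu$,

$$zR(z)_{yy}=1+\frac{D'_y}{z^2}+\frac{\tilde t_y}{z^4}+O\Big(\frac1{d^3}+\frac{Y_y}{d^2}\Big).\tag{14}$$

Summed over $V'$, we have $\sum_yt_y=\sum_y(2(D'_y)^2-D'_y)$. So Lemma 12 gives $\mathbb E_y\tilde t_y=2d^2+O(d)$. By Hoeffding's inequality and Lemma 12(3), except with probability $O(e^{-4j_x\ell})$,

$$\sum_{y\in N(x)}\tilde t_y=2d^2D_x+O\big(d^3\sqrt{j_x\ell}\big),\qquad\sum_{y\in N(x)}Y_y\le4j_x\ell.$$

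Summing (14) over $N(x)$ proves part 4.

*Part 5.* By part 3 and Lemma 5(1), the minimum defining $\Gamma$ is attained at a vertex of degree $D$. There are at most $d^3$ such vertices. Under the coupling above, their variables $\Sigma_x$ are independent Poisson with mean $\theta=dD$. Whp all are at most $k_1=\theta+\ell\sqrt\theta$, since $d^3e^{-c\ell^2}=o(1)$.

For $k\le k_1$ and $1\le i\le\sqrt\theta/\ell$, the ratio of consecutive Poisson probabilities gives $\mathbb P(\Sigma_x=k+i)\ge e^{-2}\,\mathbb P(\Sigma_x=k)$. Hence

$$\mathbb P(\Sigma_x=k)\le\rho\,\mathbb P(\Sigma_x>k),\qquad\rho=C\ell d^{-3/2}.$$

Let $\Sigma_x^*$ be the maximum of the other variables ($-\infty$ if there are none), and let $K_x$ be any integer function of them. Conditioning on the other variables gives

$$\sum_x\mathbb P\big(\Sigma_x=K_x,\ \Sigma^*_x\le\Sigma_x\le k_1\big)\le\rho\sum_x\mathbb P(\Sigma_x>\Sigma_x^*)\le\rho.$$

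Take $K_x$ to be a constant or, when there are at least two variables, $\Sigma_x^*$ plus a constant. On the event that all variables are at most $k_1$, their maximum takes any given value with probability at most $\rho$. So does the gap between the two largest. Failure of part 5 confines one of these two quantities to a fixed set of $O(\gamma d^2)$ integers, and $\rho\gamma d^2=O(\ell^{-1/2})$. □

**Proof of Theorem 1 for $\kappa=1$.** Lemma 11 gives

$$g(\nu)=1+\frac1d+O(d^{-3}),\qquad\nu^2=d^2+2d+3+O(1/d)=\Big(1+\frac1d\Big)(d^2+d+2)+O(1/d).$$

So Lemma 13(4) yields

$$\nu F_x(\nu)=(1+1/d)\,\Gamma_x+O(j_x\ell/d).\tag{15}$$

Put $h=v|_H$, $\beta=\phi^Tv\in[0,1]$, and $s(x)=a_x^T\phi$ for $x\in H$. We have $\lambda\ge\nu$, and no two hubs are adjacent. The equation $Av=\lambda v$ therefore gives

$$v|_{V'}=\beta\phi+R(\lambda)\sum_{x\in H}h(x)a_x,\qquad(\lambda-\nu)\beta=s^Th,\tag{16}$$

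$$F_x(\lambda)h(x)=\beta s(x)+(Bh)(x).\tag{17}$$

Here $B_{xx'}$ is the sum of $R(\lambda)_{yw}$ over $y\in N(x)$, $w\in N(x')$ with $y\ne w$.

By Lemma 13(2), the symmetric matrix $B$ has absolute row sums, and hence norm, at most $\epsilon=n^{-1/250}$. By Lemma 13(1), $\|s\|_\infty\le2d^2/\sqrt n$ and $\|s\|\le n^{-0.44}$. The sets $N(x)$ are disjoint, so the map $h\mapsto R(\lambda)\sum_xh(x)a_x$ has norm $O(1)$. By Lemma 13(5) there are two cases.

**Case 1: $\Gamma\ge\gamma$.** By Lemma 13(3), $\Gamma_x\ge j_x/3$ when $j_x\ge2$. So the error in (15) is $o(\Gamma_x)$ for every hub, and

$$F_x(\lambda)\ge F_x(\nu)=(1+o(1))\Gamma_x/d\ge d^{-2}.$$

Now (17) gives $\|h\|\le n^{-0.43}$ and $\|h\|_\infty\le Cd^4/\sqrt n$. Then (16) gives $\beta=1-O(n^{-0.43})$ and $\lambda-\nu\le n^{-0.8}$. Consequently $F_x(\lambda)=(1+o(1))\Gamma_x/d$ and $(Bh)(x)=o(n^{-1/2})$. Returning to (17),

$$\sqrt n\,v(x)=(1+o(1))\,dD_x/\Gamma_x\qquad(x\in H).$$

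Hubs have $D_x\ge0.9d^2$ and $\Gamma_x\le d^2$, so this is assertion (a) on $H$. It also shows that $M\ge cd$ and $\sqrt n\|h\|_\infty\le2M$.

For $y\in V'$, (16) and Lemma 13(2) give

$$\sqrt n\,v(y)=\beta(1+u(y))+O(M/d)=1+u(y)+o(M).$$

The last term of (5) is $O(\ell^2\sqrt d)=o(M)$, so Proposition 8 gives (a) on $V'$.

**Case 2: $\Gamma\le-\gamma$.** By (15), $F_{x_*}(\nu)\le-\gamma/(2d)$ and $F_{x_*}(\nu)=o(d)$. Since $1\le F'_{x_*}\le C$, this function has a zero $z_*\ge\nu+c\gamma/d$, and $z_*\sim d$.

The vector $f=e_{x_*}+R(z_*)a_{x_*}$ has $\|f\|\ge1$. By Lemma 13(2),

$$f^T(A-z_*)f=-z_*+a_{x_*}^TR(z_*)a_{x_*}\ge-F_{x_*}(z_*)-\epsilon=-\epsilon.$$

Hence $\lambda\ge z_*-\epsilon\ge\nu+d^{-2}$.

For a hub $x\ne x_*$, subtract the formulas of Lemma 13(4) for $x$ and $x_*$:

$$z_*F_x(z_*)=g(z_*)(j_x-1)+\frac{d^2}{z_*^2}(\xi_{x_*}-\xi_x)+O(j_x\ell/d)\ge\frac\gamma2.$$

The inequality uses part 5 of that lemma if $j_x=1$, and part 3 otherwise. Thus $F_x(\lambda)\ge d^{-2}$ for $x\ne x_*$.

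Equations (16) and (17) now give $\beta\le d^2\|s\|=o(1)$ and $\|h|_{H\setminus\{x_*\}}\|\le d^2(\|s\|+\epsilon)=o(1)$. So $v$ is within $o(1)$ of $h(x_*)(e_{x_*}+R(\lambda)a_{x_*})$ in Euclidean norm. As in (9), $\|R(\lambda)a_{x_*}-a_{x_*}/\lambda\|=o(1)$. Hence $v$ has norm $o(1)$ outside $\{x_*\}\cup N(x_*)$, and Lemma 10 gives (b). □

**Proof of Corollaries 2 and 3.** If $\kappa>1$, then $\Gamma_x=(1+o(1))(d^2-D_x)$. The first four lines of Corollary 2 follow from (2), and $M=O(1+L/d)$.

If $\kappa=1$, Lemma 13 gives

$$\Gamma=d^2+d+2-D+O\big(\sqrt{\ell/d}\big),\qquad M=(1+o(1))\,d^3/\Gamma\ \text{ when }\Gamma>0.\tag{18}$$

This gives the last two lines. When $\Gamma>0$ it also gives $M\le2d^3/\gamma=O(L^{7/4}\ell^{-1/4})$. So $M=o(L^{7/4})$ whenever case (a) occurs, which proves Corollary 3. □

## 4 Tightness

Theorem 1 is an asymptotic equality, so it remains to show that the extreme cases it allows do occur.

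**Theorem 14.** *Let $\delta=\ell/\sqrt{d_*}$. For each choice of sign there is a sequence $d\sim d_*$ such that, with probability at least $1/3-o(1)$, we have $d^2+d+2-D=\pm\delta$ and*

$$\|v\|_\infty=\begin{cases}(\log n)^{7/4-o(1)}/\sqrt n&\text{for the sign }+,\\ 1/\sqrt2+o(1)&\text{for the sign }-.\end{cases}$$

In particular the exponent in Corollary 3 cannot be lowered. Since $\delta\to0$, the constant 2 in the threshold $d^2+d+2$ cannot be replaced by any other.

*Proof.* For integers $k\in[d_*^2/2,2d_*^2]$, let $d_k>0$ solve $d_k^2+d_k+2=k\pm\delta$. Write $\mu_j(d)$ for the expected number of vertices of degree at least $j$; it increases with $d$. As in (3), $\mu_k(d_k)=n^{1-k/d_*^2+o(1)}$.

Let $k$ be the largest integer in the range with $\mu_k(d_k)\ge1/2$, and take $d=d_k$. Then $d\sim d_*$ and $\mu_{k+1}(d)\le\mu_{k+1}(d_{k+1})<1/2$. By (4),

$$\mathbb P(D=k)\ge\frac{\mu_k(d)}{1+\mu_k(d)}-\mu_{k+1}(d)-o(1).$$

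If $\mu_k(d)\le\sqrt d$, then $\mu_{k+1}(d)=o(1)$ by (3), and the right side is at least $1/3-o(1)$. Otherwise it is at least $1/2-o(1)$.

On the event $D=k$, (18) gives $\Gamma=\pm(1+o(1))\delta$. For the sign $-$, apply Theorem 1(b). For the sign $+$, Theorem 1(a) gives

$$\sqrt n\,\|v\|_\infty\sim d^3/\delta\sim d_*^{7/2}/\ell=L^{7/4-o(1)}.\qquad\square$$
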